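\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\floatname{algorithm}{Policy}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\blog}{\overline{\log}}
\newcommand{\tpi}{\tilde\pi}

\title{A pointwise analysis of the multi-armed bandit with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonparametric $K$-armed bandit with covariates under smoothness and margin conditions. Perchet and Rigollet proved a regret bound for their Adaptively Binned Successive Elimination (\textsc{abse}) policy that has the minimax order in the horizon and an explicit dependence on $K$. We give a short proof of this theorem, for the same policy with the same tuning. The proof fixes one value of the covariate and follows the arm that the policy would pull there. The tree of bins then reduces to a single chain with a single best arm, and the margin condition is used only once, in a final integration.
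\end{abstract}

\section{Introduction}

In the bandit problem of Robbins \cite{Rob52}, an operator chooses repeatedly among $K$ arms and sees only the reward of the arm chosen. When the rewards of each arm are identically distributed, the best achievable regret is logarithmic in the horizon $n$ \cite{LaiRob85}. Woodroofe \cite{Woo79} let the rewards depend on a covariate revealed before each decision, and Yang and Zhu \cite{YanZhu02} made this dependence nonparametric. For two arms, Rigollet and Zeevi \cite{RigZee10} obtained upper and lower bounds in terms of the dimension $d$ of the covariate, a smoothness parameter $\beta$ and a margin parameter $\alpha$. Perchet and Rigollet \cite[Theorem 5.1]{PerRig13} then showed that their \textsc{abse} policy, which runs successive elimination \cite{EveManMan06} on finer and finer bins, has expected regret at most
\[
Cn\Bigl(\frac{K\log K}{n}\Bigr)^{\beta(1+\alpha)/(2\beta+d)},
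\]
where $C$ does not depend on $K$, and at most $CK\log n$ when $\alpha=\infty$.

Their proof asks which arms are good on a whole bin. Since the best arm varies within a bin, the active arms are placed between two reference sets. Wrong eliminations and wrong survivals are estimated separately, and each bad arm is compared with a good arm of its own. The regret is then assembled by a recursion over the tree of bins, with a conditional margin probability at every node.

The aim of this paper is to show that these constructions can be dropped by asking which arms are good at \emph{one point} $x$. A policy prescribes an arm at $x$ at all times, whether or not $x$ is observed, and the regret is the integral over $x$ of the losses of these prescriptions. This leads to three simplifications.
\begin{enumerate}
\item[(1)] Only the bins that contain $x$ matter. They form a chain, so there is no recursion and no sum over bins.
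\item[(2)] All empirical means along the chain are compared with the same $K$ numbers, the mean rewards at $x$. One best arm serves at every depth, and the usual argument for successive elimination replaces the reference sets and the two kinds of error.
\item[(3)] The resulting bound at $x$ holds without any margin condition. Both statements of the theorem follow by integrating it, with no separate treatment of small horizons or coarse bins.
\end{enumerate}
We keep two ideas from \cite{PerRig13}, which are what avoids a factor $\log n$. An estimation failure is paid for at the first depth where it occurs, and its probability is bounded by a peeling argument, of the kind also used in \cite{AudBub10}. The only result that we use without proof is Hoeffding's maximal inequality.

Bounding a loss at a fixed point before integrating is the standard treatment of plug-in classifiers \cite{AudTsy07}. For bandits, the closest precedent known to us is \cite{Zha25}, where the regret of a nearest neighbor policy is written as an integral against a density of pulls. The bounds in that paper, and those in \cite{ReeMelBro18,SukKpo21,JiaMa24}, concern other policies and carry extra logarithmic factors in $n$. The exact order in $n$ is attained in \cite{CaiCaiLi24} for a more general transfer problem, with $K$ treated as a constant, and the analysis of \cite{PerRig13} is reused in \cite{GurMomWag22}. We are not aware of a different proof of the theorem itself.

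\section{Bandit model with covariates}

\subsection{Rewards, policies and regret}

Let $K\ge2$ and let $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, $t=1,\dots,n$, be independent random vectors. The covariates $X_t$ have a common law $P_X$ on $\cX=[0,1]^d$, with density at least $\underline c>0$. The rewards $Y_t^{(i)}$ lie in $[0,1]$ and satisfy $\E[Y_t^{(i)}\mid X_t]=f^{(i)}(X_t)$ for unknown functions $f^{(i)}:\cX\to[0,1]$. The \emph{gap} of arm $i$ at $x$ is
\[
\Delta_i(x)=\max_jf^{(j)}(x)-f^{(i)}(x).
\]
We write $\Delta(x)$ for the smallest positive gap at $x$, with $\Delta(x)=0$ if there is none.

A \emph{policy} $\pi$ uses the observations made before time $t$ to select a map $\pi_t:\cX\to\{1,\dots,K\}$. It then sees $X_t$, pulls arm $\pi_t(X_t)$ and observes its reward. Its \emph{regret} is
\begin{equation}\label{regret}
R_n(\pi)=\int_\cX\sum_{t=1}^n\Delta_{\pi_t(x)}(x)\,\mathrm dP_X(x).
\end{equation}

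\subsection{Smoothness and margin}

\noindent\textsc{Smoothness condition.} For some $\beta\in(0,1]$ and $L>0$, we have $|f^{(i)}(x)-f^{(i)}(x')|\le L\|x-x'\|^\beta$ for all $i,x,x'$, where the norm is Euclidean.

\medskip
\noindent\textsc{Margin condition.} For some $\alpha\in(0,\infty]$, $C_0>0$ and $\delta_0\in(0,1)$, we have $P_X(0<\Delta\le\delta)\le C_0\delta^\alpha$ for all $\delta\in[0,\delta_0]$.

\medskip
For $\alpha=\infty$, the latter means that $P_X(0<\Delta\le\delta_0)=0$. For $\alpha<\infty$, we replace $C_0$ by $\max(C_0,\delta_0^{-\alpha})$, so that the inequality holds for \emph{all} $\delta>0$. Throughout, $c_0=2Ld^{\beta/2}$, and $C$ denotes a constant that may change from line to line but depends only on $d,\beta,L,\alpha,C_0,\delta_0,\underline c$.

In \cite{PerRig13}, a margin parameter with $\alpha\beta>d$ is identified with $\alpha=\infty$. The reason is the following fact, taken from Proposition 3.1 there. We use it for this identification only.

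\begin{prop}\label{static}
If $d<\alpha\beta<\infty$, then every positive gap is at least $1/C$. Hence the margin condition also holds with parameter $\infty$.
\end{prop}

\begin{proof}
Let $\delta=\Delta_i(x)>0$, and take a cube in $\cX$ that contains $x$ and has side $h=\min\{1,(\delta/(2c_0))^{1/\beta}\}$. On this cube $|\Delta_i-\delta|\le c_0h^\beta\le\delta/2$, so that $0<\Delta\le2\delta$. Thus $\underline c\,h^d\le C_0(2\delta)^\alpha$, which bounds $\delta$ from below because $\alpha>d/\beta$.
\end{proof}

\subsection{Dyadic bins}

A \emph{bin of depth $k$} is one of the $2^{kd}$ dyadic cubes of side $2^{-k}$ in $\cX$, with boundaries assigned so that the bins form nested partitions. Its \emph{children} are the $2^d$ bins of depth $k+1$ that it contains. For a bin $B$ of depth $k$, put $\bar f_B^{(i)}=\E[f^{(i)}(X_1)\mid X_1\in B]$. Our assumptions give
\begin{equation}\label{bin}
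P_X(B)\ge\underline c\,2^{-kd},\qquad
|\bar f_B^{(i)}-f^{(i)}(x)|\le\min\{1,\tfrac12c_02^{-k\beta}\}\quad\text{for all }x\in B.
\end{equation}

\section{Regret of Adaptively Binned Successive Elimination}

We first recall the tuning of \cite{PerRig13}. Suppose that $n\ge K\log K$, and let $k_0\ge0$ be the least integer such that
\begin{equation}\label{k0}
n\le 2^{k_0(2\beta+d)}K\log K.
\end{equation}
With $\blog(u)=\max(1,\log u)$, define
\[
T_k=n2^{-kd},\qquad
U_k(s)=2\sqrt{\frac{2\,\blog(T_k/s)}{s}},\qquad
\ell_k=\min\{s=1,2,\ldots:U_k(s)\le2c_02^{-k\beta}\}.
\]
Note that $s\mapsto sU_k(s)$ is increasing, since $s\mapsto s\,\blog(T_k/s)$ is.

The \textsc{abse} policy $\tpi$, given in Policy~\ref{abse}, maintains a partition of $\cX$ into \emph{live} bins, each with a set of \emph{active} arms. A live bin plays in \emph{rounds}: as covariates fall into it, it pulls each active arm once and then discards those that lag behind. After $\ell_k$ rounds, the noise in a bin of depth $k$ is no larger in order than the bias in \eqref{bin}, and the bin hands its remaining arms to its children. In \cite{PerRig13}, a bin with one remaining arm is not split. Splitting it changes no decision, so we make no such exception.

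\begin{algorithm}[ht]
\caption{Adaptively Binned Successive Elimination (\textsc{abse}) \cite{PerRig13}}
\label{abse}
\begin{algorithmic}
\STATE Start with $\cX$ as the only live bin and all $K$ arms active.
\FOR{$t=1,\dots,n$}
\STATE Let $B$ be the live bin that contains $X_t$, and let $k$ be its depth.
\STATE Pull the first active arm of $B$ not yet pulled in the current round of $B$.
\IF{this completes a round of $B$, say round $s$,}
\STATE For each active $i$, let $\bar Y^{(i)}_{B,s}$ be the average of the $s$ rewards that $B$ has drawn from $i$.
\STATE Discard each active $i$ such that $\bar Y^{(j)}_{B,s}-\bar Y^{(i)}_{B,s}>2U_k(s)$ for some active $j$.
\IF{$s=\ell_k$ and $k<k_0$}
\STATE Replace $B$ by its children. Each starts with the active arms of $B$ and no data.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Perchet and Rigollet]\label{main}
Suppose that the smoothness and margin conditions hold and that $n\ge K\log K$. If $\alpha\beta<\beta+d$, then
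\[
\E R_n(\tpi)\le Cn\Bigl(\frac{K\log K}{n}\Bigr)^{\beta(1+\alpha)/(2\beta+d)}.
\]
If $\alpha=\infty$, or more generally if $\alpha\beta>d$, then $\E R_n(\tpi)\le CK\log n$. In both cases, $C$ depends neither on $K$ nor on $n$.
\end{theorem}

The first case contains the range $\alpha\beta\le d$, which is what $\alpha<\infty$ means in \cite{PerRig13}. It cannot be extended to $\alpha\beta\ge\beta+d$, where the right-hand side is bounded in $n$. Indeed, with two arms of constant rewards $0$ and $1$, the worse arm is pulled as long as $U_0(s)>\max(1/2,2c_0)$, so the regret is unbounded.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $x\in\cX$, and let $B_0\supset B_1\supset\dots\supset B_{k_0}$ be the bins of depths $0,\dots,k_0$ that contain $x$. At each time, exactly one of them is live, and $\tpi_t(x)$ is the next arm that it is due to pull. For $k<k_0$, call $B_k$ \emph{misleading} if one of the averages that it computes during the game satisfies
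\[
|\bar Y^{(i)}_{B_k,s}-f^{(i)}(x)|>U_k(s).
\]
We charge each time $t$ to the depth
\[
\kappa_t=\min\{k:\ B_k\text{ is live at time $t$, or $B_k$ is misleading}\}.
\]

\medskip
\noindent\textit{First part: The loss at a time charged to depth $k$.}\quad
Let $a_k=\max(1,16c_0)\,2^{-k\beta}$. We claim that
\begin{equation}\label{loss}
\Delta_{\tpi_t(x)}(x)\le a_k\1\{0<\Delta(x)\le a_k\}\qquad\text{if }\kappa_t=k.
\end{equation}
Write $i=\tpi_t(x)$. A positive gap satisfies $0<\Delta(x)\le\Delta_i(x)$, so it is enough to show that $\Delta_i(x)\le a_k$. This is clear if $k=0$. Otherwise, the bins $B_0,\dots,B_{k-1}$ have played all their rounds, none of them is misleading, and $i$ has survived them all. So has any arm $*$ that is best at $x$: when all averages are within $U$ of the mean rewards at $x$, no arm leads $*$ by more than $2U$. In the last round of $B_{k-1}$, the average of $i$ was therefore at most $2U_{k-1}(\ell_{k-1})$ below that of $*$. Adding the errors of these two averages gives
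\[
\Delta_i(x)\le4U_{k-1}(\ell_{k-1})\le8c_02^{-(k-1)\beta}\le a_k.
\]

\medskip
\noindent\textit{Second part: The number of times charged to depth $k$.}\quad
Let $\lambda_k=\log K+k_0-k$. We claim that
\begin{equation}\label{count}
\sum_{t=1}^n\p(\kappa_t=k)\le CK\lambda_k2^{k(2\beta+d)}.
\end{equation}
For $k=k_0$, this follows from \eqref{k0}. Let $k<k_0$ and $B=B_k$. The bin $B$ makes at most $K\ell_k$ pulls, and whether it is live at time $t$ is independent of $X_t$. Hence
\begin{equation}\label{live}
P_X(B)\sum_{t=1}^n\p(B\text{ is live at time }t)\le K\ell_k.
\end{equation}

Next, the bias in \eqref{bin} is at most $U_k(s)/2$ for all $s\le\ell_k$, because $U_k(1)>2$ and $U_k(s)\ge U_k(s-1)/2>c_02^{-k\beta}$ for $2\le s\le\ell_k$. So if $B$ is misleading, there are an arm $i$ and a round $s\le\ell_k$ such that
\[
|Z^{(i)}_1+\dots+Z^{(i)}_s|>sU_k(s)/2=\sqrt{2s\,\blog(T_k/s)}.
\]
Here $Z^{(i)}_r$ is the $r$th reward that $B$ draws from arm $i$, minus $\bar f^{(i)}_B$, and $Z^{(i)}_r=0$ if there is no such draw. These are martingale differences in $[-\bar f^{(i)}_B,1-\bar f^{(i)}_B]$. Indeed, the $r$th draw occurs at time $t$ exactly when it is due, which is decided by the past, and $X_t\in B$; and $(Y^{(i)}_t-\bar f^{(i)}_B)\1\{X_t\in B\}$ is centered and independent of the past. Lemma~\ref{peel} and a union bound over the arms give
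\begin{equation}\label{mislead}
\p(B\text{ is misleading})\le4K\ell_k/T_k.
\end{equation}

By \eqref{bin}, \eqref{live} and \eqref{mislead}, the left-hand side of \eqref{count} is at most $(\underline c^{-1}+4)K\ell_k2^{kd}$. It remains to bound $\ell_k$. For $s\ge2^{2k\beta}$, \eqref{k0} gives $T_k/s\le K^22^{(k_0-k)(2\beta+d)}$, and thus $U_k(s)^2\le8(d+2)\lambda_k/s$. Therefore $\ell_k\le C\lambda_k2^{2k\beta}$, which proves \eqref{count}.

\medskip
\noindent\textit{Third part: Integration over $x$.}\quad
Together, \eqref{loss} and \eqref{count} show that for every $x\in\cX$,
\[
\E\sum_{t=1}^n\Delta_{\tpi_t(x)}(x)\le CK\sum_{k=0}^{k_0}\lambda_k2^{k(\beta+d)}\1\{0<\Delta(x)\le a_k\}.
\]
By \eqref{regret} and Fubini's theorem,
\begin{equation}\label{total}
\E R_n(\tpi)\le CK\sum_{k=0}^{k_0}\lambda_k2^{k(\beta+d)}P_X(0<\Delta\le a_k).
\end{equation}
If $\rho:=\beta+d-\alpha\beta$ is positive, the margin condition and the substitution $j=k_0-k$ yield
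\[
\E R_n(\tpi)\le C\,2^{k_0\rho}K\log K\sum_{j\ge0}(1+j)2^{-j\rho}
\le CK\log K\Bigl(\frac n{K\log K}\Bigr)^{\rho/(2\beta+d)},
\]
where the last step uses the minimality of $k_0$. This is the first bound, since $\rho=2\beta+d-\beta(1+\alpha)$.

For the second bound, we may take $\alpha=\infty$ by Proposition~\ref{static}. Only the depths with $a_k>\delta_0$ then contribute to \eqref{total}. They satisfy $k\le C$, and $\lambda_k\le\log K+k_0\le C\log n$.
\end{proof}

Policy~\ref{abse} follows the description that is analyzed in \cite{PerRig13}. The pseudo-code printed there counts rounds slightly differently: it tests the averages of $s$ rewards against $2U_k(s+1)$, and it splits a bin at the first pull of round $\ell_k$. The proof covers this version too. Call $B_k$ misleading if an average of $s<\ell_k$ rewards is further than $U_k(s+1)$ from $f^{(i)}(x)$. This forces $U_k(s+1)<1$, hence $s\ge8$ and $U_k(s+1)\ge\frac34U_k(s)$. The bias is at most $\frac14U_k(s)$ because $s<\ell_k$, so \eqref{mislead} still holds. In the first part, an arm handed down by $B_k$ has gap at most $8U_k(\ell_k)$. This is trivial if $\ell_k\le2$, and otherwise the test at $s=\ell_k-2$ bounds the gap by $4U_k(\ell_k-1)\le8U_k(\ell_k)$. It therefore suffices to double every $a_k$.

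\appendix
\section*{Appendix: Peeling lemma}
\setcounter{section}{1}
\setcounter{equation}{0}

Let $Z_1,Z_2,\ldots$ be martingale differences with values in a fixed interval of length $1$, and let $S_s=Z_1+\dots+Z_s$. Hoeffding's maximal inequality \cite[Section 2]{Hoe63} states that for all real $m,u>0$,
\begin{equation}\label{hoeffding}
\p(\exists\,s\le m:\ |S_s|\ge u)\le2e^{-2u^2/m}.
\end{equation}
The following consequence is a variant of \cite[Lemma A.1]{PerRig13}.

\begin{lem}\label{peel}
For all $\ell,T>0$,
\[
\p\Bigl(\exists\,s,\ 1\le s\le\ell:\ |S_s|>\sqrt{2s\,\blog(T/s)}\Bigr)\le\frac{4\ell}{T}.
\]
\end{lem}

\begin{proof}
For $m/2<s\le m$, the threshold is at least $\sqrt{m\,\blog(T/m)}$. By \eqref{hoeffding}, it is exceeded for some such $s$ with probability at most $2e^{-2\,\blog(T/m)}\le2m/T$. Now sum over $m=\ell,\ell/2,\ell/4,\ldots$.
\end{proof}

\end{document}
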